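# How Slow Can Anisotropic Noise Be? Worst-Case Escape Exponents of Constant Low-Rank Noise on Convex Basins, up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2019) used a quadratic model of the loss to argue that anisotropic noise leaves a minimum faster than isotropic noise of the same trace. We ask how much of this comparison survives on non-quadratic basins. We study gradient flow in dimension $D\ge2$ with a constant noise covariance $\Sigma$. Escape is measured by the exponent of the mean exit time from a sublevel set, as the learning rate tends to zero.

Let $r=\operatorname{Tr}\Sigma/\|\Sigma\|$. On every $C^2$ convex basin with a unique minimum, the exponent is at most $O(r\log D)$ times that of isotropic noise. This bound involves no condition number and no alignment assumption. Conversely, for every $\Sigma$ of rank at most $D/2$, we construct a smooth strongly convex basin on which the ratio is at least $r/2$. Its Hessian at the minimum can be prescribed up to scale, so alignment gives no protection. Without convexity, the ratio is unbounded even in the plane.

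## 1. Introduction

The noise of stochastic gradient descent (SGD) is concentrated in few directions, and this structure is thought to affect which minima the algorithm leaves. Zhu et al. (2019) proposed comparing a covariance $\Sigma$ with the isotropic covariance $\bar\Sigma$ of equal trace. Near a minimum with Hessian $H$, the expected loss initially grows at a rate proportional to $\operatorname{Tr}(H\Sigma)$. They showed that this indicator favors $\Sigma$ by a power of the dimension when $H$ is ill-conditioned and $\Sigma$ is aligned with it.

Later work developed the comparison in several directions. Liu et al. (2021) extended it to discrete time. Hu et al. (2019), the closest predecessor of this paper, expressed escape times from convex basins through the quasi-potential. They assumed an invertible covariance and gave an example in which anisotropy helps. Xie et al. (2021) and Ibayashi and Imaizumi (2021) derived exponential escape rates from quadratic approximations, with a covariance modeled on the Hessian. Azizian et al. (2025) characterized hitting times on general landscapes by variational formulas, assuming a positive definite covariance. Barbieri et al. (2025) treated degenerate diffusions by comparison principles.

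A covariance of low rank pushes in only a few directions, and a curved basin can deflect these pushes. To our knowledge, no earlier result bounds the resulting slowdown on convex basins by any function of the dimension alone. For constant covariance and small learning rate, we prove the following.

(1) Every nonzero noise escapes every convex basin of depth $\Delta$ with exponent $O(D\log D)\,\Delta/\|\Sigma\|$.

(2) For every $\Sigma$ of rank at most $D/2$, this bound is optimal up to the logarithm. In particular, a noise can satisfy both conditions of Zhu et al. and still take exponentially longer to escape than isotropic noise.

(3) No such bound holds for non-convex basins, even with two parameters and noise along the top Hessian eigenvector.

**Table 1.** Worst-case ratio of the escape exponent of $\Sigma$ to that of $\bar\Sigma$, where $r=\operatorname{Tr}\Sigma/\|\Sigma\|$. A ratio above one means that isotropic noise is exponentially faster.

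| Basins | Covariance | Worst-case ratio |
|---|---|---|
| Quadratic | any | at most $1$ |
| Convex | any | at most $Cr\log D$ |
| Convex | any of rank $\le D/2$ | at least $r/2$ |
| Non-convex, $D=2$ | rank one | unbounded |

## 2. Background

A *basin* is a $C^2$ loss $L:\mathbb R^D\to\mathbb R$ that tends to infinity at infinity, has the origin as its only critical point, and satisfies $L(0)=0$. We study

$$d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt{\eta\Sigma}\,dW_t,\qquad\theta_0=0.\tag{1}$$

Here $\eta$ is the learning rate and $\Sigma\succeq0$ is constant and nonzero. The eigenvalues of $\Sigma$ are $\gamma=\gamma_1\ge\dots\ge\gamma_D$. Its effective rank is $r=\operatorname{Tr}\Sigma/\gamma$, and $\bar\Sigma=(\operatorname{Tr}\Sigma/D)I$. Throughout, $D\ge2$ and $C$ denotes an absolute constant.

**Low rank.** The covariance of $N$ per-sample gradients has rank below $N$. Our rank condition therefore holds for the SGD covariance at any point of a model with $D\ge2N$ parameters.

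**Alignment.** Let $H$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ and unit eigenvectors $u_i$. Proposition 1 of Zhu et al. assumes that

$$\lambda_{k+1}<\lambda_1D^{-d},\qquad u_1^T\Sigma u_1\ge a\lambda_1\frac{\operatorname{Tr}\Sigma}{\operatorname{Tr}H}\tag{2}$$

for some $k\ll D$, $d>1/2$ and $a>0$. Both conditions are invariant under scaling of $H$.

## 3. Escaping from convex basins

### 3.1 The escape exponent

**Definition 1 (Escape exponent).** Fix a depth $\Delta>0$, and let $\tau$ be the first time at which $L(\theta_t)=\Delta$. The *escape exponent* $V(\Sigma)$ is the limit of $\eta\log\mathbb E\tau$ as $\eta\to0$. We do not assume that the limit exists: upper bounds on $V$ refer to the upper limit, and lower bounds to the lower limit.

We estimate $V$ through a control problem. A *controlled path* is a solution of

$$\dot x=-\nabla L(x)+\Sigma^{1/2}h(t)$$

on a finite time interval. Its *cost* is $\frac12\int|h|^2dt$. The next lemma is a form of the exit-time theory of Freidlin and Wentzell (2012) that allows singular $\Sigma$. Proofs are in the Appendix.

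**Lemma 1 (Escape times and control costs).** Let $L$ be a basin.

(a) If a controlled path from the origin reaches a level above $\Delta$ at cost $s$, then $V(\Sigma)\le s$.

(b) Let $0<\Delta_0<\Delta_1<\Delta$. If every controlled path from level $\Delta_0$ to level $\Delta_1$ costs at least $s$, then $V(\Sigma)\ge s$.

Two standard consequences serve as benchmarks. First, every controlled path satisfies $\dot L\le\gamma|h|^2/4$. For isotropic noise, the reversed gradient flow attains equality after an arbitrarily cheap initial push. Hence, on every basin,

$$V(\Sigma)\ge\frac{2\Delta}{\gamma},\qquad V(\bar\Sigma)=\frac{2D\Delta}{\operatorname{Tr}\Sigma}.\tag{3}$$

Second, on a quadratic basin each $u_i^T\theta_t$ is a one-dimensional Ornstein–Uhlenbeck process. Applying (3) to these coordinates gives

$$V(\Sigma)\le\frac{2\Delta}{\max_i u_i^T\Sigma u_i}\le V(\bar\Sigma).$$

On quadratics, then, no noise of a given trace has a larger exponent than isotropic noise.

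### 3.2 One noisy direction suffices

The quadratic argument needs coordinates that evolve separately, and a general convex loss has none. Our main result shows that a bound nearly linear in the dimension still holds.

**Proposition 1 (A bound free of conditioning).** For every convex basin, every depth $\Delta$ and every constant covariance $\Sigma\ne0$,

$$V(\Sigma)\le C\,D\log D\;\frac{\Delta}{\gamma}.$$

The proof pushes only along a top eigenvector $v$ of $\Sigma$. It has three ingredients.

**A flow that keeps climbing.** We reverse the component of the gradient flow along $v$ and multiply it by a gain $\lambda\in[1,2]$. If $\lambda$ never decreases, convexity ensures that the rate of ascent never decreases. The ascent can still be expensive, because the path may slide almost parallel to a level set.

**A potential on gradient directions.** We track the volume of the set of gradient directions that the path could still encounter. Well-separated points of a convex surface have nearly disjoint sets of normals. If many such points are reachable, moving to one of them reduces the volume sharply. Volume reduction of this kind is familiar from cutting-plane methods (Levin, 1965; Newman, 1965) and the halving algorithm (Littlestone, 1988).

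**A dichotomy.** At cost $O(\log D)\Delta/\gamma$, we can either raise the loss by $\Omega(\Delta/D)$ or divide the volume by $D$. Each outcome can occur only $O(D)$ times before escape.

## 4. Alignment with the curvature does not prevent slow escape

Proposition 1 makes no use of $\gamma_2,\dots,\gamma_D$. The quadratic case suggests replacing $\gamma$ by $\operatorname{Tr}\Sigma$, at least under the conditions (2). This is impossible, because a convex basin can make all the large eigenvalues act as a single one. Define

$$\Theta=\min_{0\le m\le D-1}\frac{\gamma_1+\sum_{i>D-m}\gamma_i}{m+1}.\tag{4}$$

**Proposition 2 (Slow escape with a prescribed Hessian).** Fix $\Sigma\ne0$, $\Delta>0$, $\varepsilon>0$ and a positive definite matrix $H$. There is a $C^\infty$ strongly convex basin such that $\nabla^2L(0)$ is a positive multiple of $H$ and

$$V(\Sigma)\ge(1-\varepsilon)\frac{2\Delta}{\Theta}.$$

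If $\Sigma$ has rank $k$, the choice $m=D-k$ gives $\Theta\le\gamma/(D-k+1)$. Combining the two propositions with (3) yields the worst case.

**Proposition 3 (The worst case for low-rank noise).** If $\Sigma\neq0$ has rank at most $D/2$, then

$$\frac r2<\sup_{L\text{ convex basin}}\frac{V(\Sigma)}{V(\bar\Sigma)}\le Cr\log D.$$

Both bounds remain true if a positive definite Hessian at the minimum is prescribed up to scale.

For example, let $\Sigma$ be an orthogonal projection of rank $k\ll D$, and let $H=\Sigma+D^{-2}(I-\Sigma)$. The conditions (2) hold with $a=d=1$, and

$$\frac{\operatorname{Tr}(H\Sigma)}{\operatorname{Tr}(H\bar\Sigma)}\ge\frac D{k+1}.$$

Yet Proposition 2 gives a basin with $V(\Sigma)\ge k(1-k/D)\,V(\bar\Sigma)$. The aligned noise then needs nearly the $k$-th power of the isotropic escape time, or longer. This does not contradict the estimate of Zhu et al., which concerns the indicator. It shows that their conditions do not control the exit time.

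## 5. A two-dimensional example

Convexity cannot be removed from Proposition 1.

**Proposition 4 (Unbounded slowdown without convexity).** Let $D=2$, $\Sigma=e_1e_1^T$ and $\Delta=6$. For every $A>0$ there is a $C^\infty$ basin such that $e_1$ is the top eigenvector of $\nabla^2L(0)$ and $V(\Sigma)\ge A\,V(\bar\Sigma)$.

The basin is a long valley with many bends. Isotropic noise follows its floor. Noise along $e_1$ must leave the floor at every bend, and pays a fixed cost each time. This happens although $\Sigma$ maximizes $\operatorname{Tr}(H\Sigma)$ among covariances of its trace.

## 6. Discussions

**Designing injected noise.** Zhu et al. suggest injecting noise along the top Hessian eigenvector. Proposition 1 gives a guarantee for any fixed direction: on convex basins, rank-one noise has an exponent at most $O(\log D)$ times the isotropic one. Spreading the same trace evenly over $k\le D/2$ directions makes the worst-case ratio at least $k/2$.

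**Scope.** The results concern the diffusion (1), with constant covariance and $\eta\to0$ for a fixed loss. They do not cover the state dependence of SGD noise. The basins of Proposition 2 are extremely ill-conditioned, and we do not claim that they are typical of neural networks.

**The remaining gap.** We do not know whether the factor $\log D$ is necessary. For covariances of rank close to $D$, our upper and lower bounds can be further apart.

## 7. Conclusion

For constant noise of rank at most $D/2$, the worst-case escape exponent over convex basins is $D\Delta/\|\Sigma\|$, up to a factor $O(\log D)$. Prescribing the shape of the Hessian at the minimum does not change this. The advantage of anisotropy on quadratics can thus become a disadvantage of the order of the effective rank on convex basins, and an unbounded disadvantage on non-convex ones.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

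We use Schilder's theorem (Freidlin and Wentzell, 2012, Chapter 3). As $\eta\to0$, the process $\sqrt\eta\,W$ on $[0,T]$ satisfies a large deviation principle in the uniform norm, with speed $1/\eta$ and good rate function $\frac12\int|\dot w|^2$.

Every controlled path satisfies

$$\dot L\le-\tfrac12|\nabla L|^2+\tfrac\gamma2|h|^2.\tag{5}$$

So paths that start in $K=\{L\le\Delta\}$ and cost at most $s$ stay in a fixed compact set. After modifying the drift outside a neighborhood of that set, we may assume it is globally Lipschitz. On a bounded time interval, the solution is then a Lipschitz function of the initial point and the driving path.

(a) Gradient flow brings $K$ to the origin uniformly. Precede the given control by a long interval of zero control. The resulting control $h$, on some interval $[0,T]$, takes every point of $K$ above level $\Delta$ with a uniform margin. Exit therefore occurs whenever $\sqrt\eta\,W$ lies in a fixed neighborhood of $\int h$. This event has probability at least $e^{-(s+o(1))/\eta}$. The Markov property gives $\mathbb E\tau\le Te^{(s+o(1))/\eta}$.

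(b) Fix $0<s'<s$. By (5), there is an integer $T$ such that every path from $K$ of cost at most $s'$ visits $\{L\le\Delta_0\}$ by time $T$. After that visit it cannot reach level $\Delta_1$.

Suppose $\tau\in[j,j+1]$. Then the increments of $\sqrt\eta\,W$ on $[(j-T)_+,j+1]$ lie at least a fixed distance from all driving paths of cost at most $s'$. When $j<T$, this uses $\theta_0=0$. By Schilder's theorem, the event has probability at most $p=e^{-(s'-o(1))/\eta}$, uniformly in $j$. For small $\eta$ we get $\mathbb P(\tau\le1/(4p))\le1/2$, so $\mathbb E\tau\ge1/(8p)$. Now let $s'\uparrow s$. ∎

### A.2 Proof of Proposition 1

Let $v$ be a unit top eigenvector of $\Sigma$. We show that, on every convex basin, the system

$$\dot x=-\nabla L(x)+u(t)v\tag{6}$$

can be driven from the origin to level $1/6$ with $\int u^2dt\le CD\log D$.

This suffices. Apply the statement to $L/(12\Delta)$ and rescale time. We obtain a control that reaches level $2\Delta$ with $\int u^2dt\le12\Delta\,CD\log D$. Then use Lemma 1(a) with $h=uv/\sqrt\gamma$.

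Write $x=(y,z)$, where $y=v^Tx$ and $z\in\mathbb R^{D-1}$. Write $g=\nabla L=(g_y,g_z)$, and call $\zeta=g_z/g_y$ the *slope*. Set

$$\delta=\frac1{300D},\qquad\epsilon=\frac\delta{200},\qquad\epsilon'=\frac{\epsilon\delta}{16},\qquad\omega=\frac{\epsilon'}{100D^4}.$$

Let $T=C_1\log D$ and $B=100DT$. Since $1/\delta$, $1/\epsilon$ and $1/\omega$ are polynomials in $D$, we can choose the absolute constant $C_1$ so that

$$T>1200\log(4/\epsilon),\qquad\sqrt\delta\,e^{T/18}\ge9B/\omega.\tag{7}$$

**Step 1: a starting point.** Let $R$ bound $|x|$ on $\{L\le1/6\}$, and apply the constant control $u_0=1/(4R)$. Then $\frac d{dt}(u_0y-L)=|\dot x|^2$. As long as $L\le1/6$ and $|\dot x|>u_0/2$, we therefore have $\int u_0^2\,dt\le4u_0R=1$.

So, with $\int u^2dt\le1$, we reach either level $1/6$ or a point $x_*$ where $|g-u_0v|\le u_0/2$. In the first case we are done. In the second, $g_y>|g_z|$ at $x_*$.

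**Step 2: admissible paths.** An *admissible path* starts at $x_*$, runs for a duration of at most $B$ in a new clock $\sigma$, and solves

$$\frac{dx}{d\sigma}=\frac1{g_y}\,(\lambda,-\zeta).\tag{8}$$

The schedule $\lambda(\sigma)\in[1,2]$ is nondecreasing and piecewise linear, with finitely many pieces and with jumps allowed. Under the time change $dt=d\sigma/g_y^2$, equation (8) becomes (6) with $u=(1+\lambda)g_y$. Hence $\int u^2dt\le9B=O(D\log D)$.

Let $q=\lambda g_y^2-|g_z|^2$, which is positive at the start. Differentiating and using convexity,

$$\frac{dL}{d\sigma}=\frac q{g_y^2},\qquad\frac{dq}{d\sigma}=g_y^2\left(\frac{d\lambda}{d\sigma}+2\,\frac{dx}{d\sigma}^{T}\nabla^2L\,\frac{dx}{d\sigma}\right)\ge g_y^2\,\frac{d\lambda}{d\sigma}.\tag{9}$$

Jumps of $\lambda$ also increase $q$. Thus $q$ is nondecreasing, $g_y$ stays positive, and both $L$ and $y$ increase. Moreover,

$$|\zeta|\le\sqrt\lambda,\qquad\Big|\frac{dz}{dy}\Big|\le\frac1{\sqrt\lambda},\qquad g_y\ge\sqrt{q/2},\qquad\Big|\frac{dx}{d\sigma}\Big|\le\frac4{\sqrt q}.\tag{10}$$

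In particular, (8) has a solution for every schedule.

It remains to show that some admissible path reaches level $1/6$. *Assume that none does.*

For an admissible path $\pi$, let $N(\pi)$ be the convex hull of the final slopes of all its admissible extensions, including $\pi$ itself. Let $\mathcal C(\pi)\subset\mathbb R^{D-1}$ be the $\omega$-neighborhood of $N(\pi)$. This convex set can only shrink when $\pi$ is extended. It contains a ball of radius $\omega$ and lies in a ball of radius $2$.

**Claim.** Let $\pi$ have duration at most $B-T$ and final gain $\lambda_0\le2-3\delta$. Then $\pi$ has an extension by duration $T$ that raises $\lambda$ by at most $3\delta$, and that either raises $L$ by at least $\delta$ or divides $\operatorname{vol}\mathcal C$ by at least $D$.

Given the Claim, apply it $100D$ times, starting from $\lambda=1$. The first outcome occurs fewer than $50D$ times, since $50D\delta=1/6$. Also,

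$$2/\omega=5.76\cdot10^{10}D^6\le2^{36}D^6\le D^{42},$$

so the second outcome occurs at most $42(D-1)$ times. The total is below $100D$, a contradiction. Steps 3 to 6 prove the Claim.

**Step 3: a family of extensions.** Restart the clock at the end of $\pi$, and let $\zeta_0$ be the slope there. For $c\in[0,T/3]$ and $\nu\in[0,\delta]$, let $\pi_{c,\nu}$ be the extension with schedule

$$\lambda(\sigma)=\lambda_0+\delta+\delta\sigma/T+\nu\,\mathbf 1\{\sigma>c\},\qquad0\le\sigma\le T.$$

All the paths $\pi_{c,0}$ coincide, and we call this path the *base path*. Suppose that no $\pi_{c,\nu}$ achieves either outcome of the Claim.

Consider any one of these paths. It raises $L$ by less than $\delta$. By (9),

$$\frac{d\log q}{d\sigma}\cdot\frac{dL}{d\sigma}\ge\frac\delta T.$$

The Cauchy–Schwarz inequality on $[2T/3,T]$ then gives $q(T)\ge e^{T/9}q(2T/3)$.

On $[T/3,2T/3]$, inequality (9) gives $\int g_y^2\,d\sigma\le Tq(2T/3)/\delta$. By Hölder's inequality, $T\ge6$ and (7),

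$$y(2T/3)-y(T/3)\ge\int\frac{d\sigma}{g_y}\ge\frac{(T/3)^{3/2}}{\left(\int g_y^2\,d\sigma\right)^{1/2}}\ge\sqrt{\frac\delta{q(2T/3)}}\ge\frac{9B}{\omega\sqrt{q(T)}}.\tag{11}$$

Now fix $c$. Let $x$, $\zeta$ and $\lambda$ be the position, slope and gain of the base path at time $c$. Write the endpoint of $\pi_{c,\nu}$ as

$$x_\nu=x+\alpha_\nu(1,-a_\nu),\qquad\alpha_\nu>0.$$

It depends continuously on $\nu$, and (10) gives $|a_\nu|\le(\lambda+\nu)^{-1/2}$. Let $q_\nu$ be the final value of $q$, and put $\rho=\max_\nu\alpha_\nu$. By (11),

$$9B/\sqrt{q_\nu}\le\omega\rho\qquad\text{for all }\nu.\tag{12}$$

**Step 4: separated endpoints would reduce the volume.** We show that

$$\big|(1,\zeta^*)\cdot(x_\nu-x_{\nu'})\big|<\epsilon'\rho\qquad\text{for all }\zeta^*\in N(\pi)\text{ and all }\nu,\nu'.\tag{13}$$

Suppose this fails for some $\zeta^*$, and put $J=2D$. By the intermediate value theorem, there are $J$ values of $\nu$ for which the numbers $(1,\zeta^*)\cdot x_\nu$ differ pairwise by at least $\epsilon'\rho/J$. Denote the corresponding paths by $\pi_i$, their endpoints by $x^i$ and their final values of $q$ by $q^i$. For $i\ne j$, define

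$$f(\xi)=(1,\xi)\cdot(x^i-x^j)/\rho.$$

This function is affine and $2$-Lipschitz, and $|f(\zeta^*)|\ge\epsilon'/J$.

Take any admissible extension of $\pi_i$, with endpoint $x'$, gradient $g'$ and slope $\zeta'$. Convexity gives

$$g'\cdot(x'-x^j)\ge L(x')-L(x^j)\ge-1.$$

By (10), $g'_y\ge\sqrt{q^i/2}$ and $|x'-x^i|\le4B/\sqrt{q^i}$. Together with (12), this yields

$$\rho f(\zeta')\ge-\frac{\sqrt2+4\sqrt3\,B}{\sqrt{q^i}}\ge-\omega\rho.$$

Thus $f\ge-3\omega$ on $\mathcal C(\pi_i)$. Symmetrically, $f\le3\omega$ on $\mathcal C(\pi_j)$. So $|f|\le3\omega$ on $S=\mathcal C(\pi_i)\cap\mathcal C(\pi_j)$.

Consider the sets $(1-t)S+t\zeta^*$ for $t=l/(2DJ^2)$ and $l=1,\dots,J^2$. They lie in $\mathcal C(\pi)$, and each has volume at least $\frac12\operatorname{vol}S$. On each of them, $f$ is within $3\omega$ of $tf(\zeta^*)$. They are disjoint, because $\epsilon'/(2DJ^3)=6.25\,\omega>6\omega$. Hence $\operatorname{vol}S\le2J^{-2}\operatorname{vol}\mathcal C(\pi)$. It follows that

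$$\sum_i\operatorname{vol}\mathcal C(\pi_i)\le\operatorname{vol}\mathcal C(\pi)+\sum_{i<j}\operatorname{vol}\big(\mathcal C(\pi_i)\cap\mathcal C(\pi_j)\big)\le2\operatorname{vol}\mathcal C(\pi).$$

Some $\pi_i$ therefore divides the volume by at least $J/2=D$. We excluded this in Step 3, so (13) holds.

**Step 5: the base path points uphill.** We show that $1-\zeta\cdot a_0>\epsilon$. Put

$$E=1-\zeta\cdot a_0,\quad E_0=1-\zeta_0\cdot a_0,\quad F=1-\zeta\cdot a_\delta,\quad F_0=1-\zeta_0\cdot a_\delta.$$

We have $|\zeta_0|^2\le\lambda-\delta$ and $|\zeta|^2\le\lambda$. Since $1-\sqrt{1-\delta/2}\ge\delta/4=50\epsilon$, the bound on $|a_\nu|$ gives

$$F\ge50\epsilon,\qquad50\epsilon\le1-\zeta_0\cdot a_\nu\le2\quad\text{for all }\nu.\tag{14}$$

The four vectors $\zeta_0/\sqrt\lambda$, $\sqrt\lambda\,a_0$, $\zeta/\sqrt\lambda$ and $\sqrt\lambda\,a_\delta$ have norm at most one. Extend each to a unit vector, using a separate new coordinate for each. Then $2E_0$, $2E$ and $2F$ are the squared distances between consecutive vectors, and $2F_0$ is the squared distance from the first to the last. The triangle inequality gives

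$$F_0\le3(E_0+E+F).\tag{15}$$

Both $\zeta_0$ and $\zeta$ belong to $N(\pi)$. Apply (13) to $\zeta_0$, comparing $\nu=0$ with a maximizer of $\alpha_\nu$. By (14), this gives $\delta\rho/4\le2\alpha_0+\epsilon'\rho$. So $\rho\le16\alpha_0/\delta$, and therefore $\epsilon'\rho\le\epsilon\alpha_0$. Applying (13) with $\nu=0$ and $\nu'=\delta$ now gives

$$|\alpha_0E-\alpha_\delta F|\le\epsilon\alpha_0,\qquad|\alpha_0E_0-\alpha_\delta F_0|\le\epsilon\alpha_0.$$

Suppose $E\le\epsilon$. The first inequality gives $\alpha_\delta F\le2\epsilon\alpha_0$, so $\alpha_\delta\le\alpha_0/25$ by (14). The second inequality and (15) then give

$$E_0\le\epsilon+\tfrac3{25}E_0+\tfrac3{25}\epsilon+6\epsilon.$$

Hence $E_0<9\epsilon$, contradicting (14). So $E>\epsilon$, and this holds for every $c\in[0,T/3]$.

**Step 6: the base path gains too much.** Let $\bar x=(\bar y,\bar z)$ be the endpoint of the base path. Parametrize this path by $s=-\log(\bar y-y)\in[s_0,\infty)$, and let $\ell(s)$ be its loss. At every point with $\sigma\le T/3$, Step 5 says that

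$$g\cdot(\bar x-x(s))\ge\epsilon\,g_ye^{-s},\qquad\text{where }g=\nabla L(x(s)).$$

Put $b=\log(4/\epsilon)$. By (10),

$$g\cdot(\bar x-x(s+b))\le2g_ye^{-s-b}=\tfrac\epsilon2\,g_ye^{-s}.$$

Subtract the two inequalities. Using convexity and $d\sigma/ds=g_ye^{-s}/\lambda$, we get

$$\ell(s+b)-\ell(s)\ge g\cdot\big(x(s+b)-x(s)\big)\ge\frac\epsilon2\,\frac{d\sigma}{ds}.$$

The function $\ell$ is nondecreasing, with total increase below $\delta$. Integrating,

$$\frac\epsilon2\cdot\frac T3\le\int_{s_0}^\infty\big(\ell(s+b)-\ell(s)\big)\,ds\le b\delta.$$

Thus $T\le1200\,b$, contradicting (7). This proves the Claim and the proposition. ∎

### A.3 Proof of Proposition 2

We may assume that $\varepsilon$ is small. It suffices to prove the bound with $1-O(\varepsilon)$ in place of $1-\varepsilon$.

**Step 1: a non-smooth basin.** Let $m$ attain the minimum in (4). Write $x=(y,z)$, where $z\in\mathbb R^m$ collects the coordinates along the last $m$ eigenvectors of $\Sigma$ and $y\in\mathbb R^{D-m}$ collects the others. Let $\Sigma_z$ be the block of $\Sigma$ acting on $z$. If $m\ge1$, comparing $m$ with $m-1$ in (4) gives $\|\Sigma_z\|\le\Theta$.

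The matrix $\Gamma=\operatorname{diag}(\gamma_1,\Sigma_z)$ has trace $(m+1)\Theta$. Every real symmetric matrix is orthogonally similar to one with constant diagonal (Horn, 1954). After a small rotation and sign changes, we obtain an orthonormal basis $o_j=(p_j,b_j)$ of $\mathbb R\times\mathbb R^m$, indexed by $j=0,\dots,m$, such that

$$p_j>0,\qquad o_j^T\Gamma o_j\le(1+\varepsilon)\Theta.$$

Define the convex functions

$$\xi_j(x)=p_j|y|+b_j\cdot z,\qquad L_0(x)=\sum_{j=0}^m\varepsilon^j\,(\xi_j(x))_+.$$

We have $\sum_jp_j\xi_j=|y|\ge0$ and $\sum_j\xi_j^2=|x|^2$. So $L_0$ vanishes only at the origin. By homogeneity, $L_0(x)\ge c_0|x|$ for some $c_0>0$.

**Step 2: its rate of ascent.** We use the following fact (Brézis, 1973, Chapter III). Let $L_0$ be finite and convex, and let $f\in L^2$. Then $\dot x=-g+f$ with $g\in\partial L_0(x)$ has an absolutely continuous solution from every initial point, and $\frac d{dt}L_0(x)=g\cdot\dot x$ almost everywhere.

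Take $f=\Sigma^{1/2}h$. We claim that, almost everywhere,

$$\frac d{dt}L_0(x)\le(1+O(\varepsilon))\,\frac\Theta4\,|h|^2.\tag{16}$$

At almost every time with $y=0$ we have $\dot y=0$. At such times

$$\frac d{dt}L_0=g_z\cdot(f_z-g_z)\le\frac{|f_z|^2}4\le\frac\Theta4|h|^2.$$

Where $y\ne0$, the functions $\xi_j$ are smooth, with orthonormal gradients $n_j=(p_jy/|y|,b_j)$. Moreover $n_j^T\Sigma n_j\le o_j^T\Gamma o_j$, so

$$n_j\cdot f\le\phi:=\sqrt{(1+\varepsilon)\Theta}\,|h|.$$

If $\xi_j>0$, then $n_j\cdot g=\varepsilon^j$, and so $\dot\xi_j\le\phi-\varepsilon^j$. Consequently, almost everywhere,

$$\frac d{dt}L_0\le\sum_j\varepsilon^j(\phi-\varepsilon^j)_+\le\Big(\frac14+\frac\varepsilon{1-\varepsilon}\Big)\phi^2.$$

For the last inequality, the largest $\varepsilon^j$ below $\phi$ contributes at most $\phi^2/4$, and the remaining terms are bounded by a geometric series. This proves (16).

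**Step 3: smoothing.** For large $M$, consider

$$x\mapsto\min_{x'}\Big\{L_0(x')+\frac{|x'|^2}M+\frac M2(x-x')^TH(x-x')\Big\}.$$

This is an infimal convolution of strongly convex functions, so it is strongly convex. It equals $\frac M2x^THx$ wherever $|MHx|\le c_0$. Convolve it with an even smooth probability kernel of sufficiently small support, and subtract the value at the origin. The result $L_M$ is a $C^\infty$ strongly convex basin with $\nabla^2L_M(0)=MH$. As $M\to\infty$, $L_M\to L_0$ locally uniformly.

Put $\Delta_0=\varepsilon\Delta$ and $\Delta_1=(1-\varepsilon)\Delta$. Let $x_M$ be a controlled path for $L_M$ from level $\Delta_0$ to level $\Delta_1$, of cost $s\le2\Delta/\Theta$. By trimming it, we may assume that it stays between these levels. For large $M$, it then lies in a ball whose radius $R$ is independent of $M$. Convexity gives $|\nabla L_M|\ge\Delta_0/R$ along the path. By (5), its duration is bounded independently of $M$.

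Let $x$ be the path for $L_0$ with the same initial point and control. By (16), it also stays in a fixed ball. Let $\mathcal B$ be a fixed ball containing both paths. The subgradient inequalities for $L_0$ and $L_M$ give

$$\frac12\frac d{dt}|x-x_M|^2\le2\sup_{\mathcal B}|L_M-L_0|.$$

Hence $L_0$ rises along $x$ by at least $\Delta_1-\Delta_0-o(1)$, uniformly over all such paths as $M\to\infty$. For large $M$, inequality (16) now gives $s\ge(1-O(\varepsilon))\,2\Delta/\Theta$. Lemma 1(b) completes the proof. ∎

### A.4 Proof of Proposition 4

Let $\psi$ be a smooth function equal to $\pi/2$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. For $j\in\mathbb Z$, put $c_j=(4j,0)$. On the unit disc about $c_j$, let $\Phi$ rotate $x$ about $c_j$ through the angle $\psi(|x-c_j|)$. Elsewhere, let $\Phi$ be the identity. Then $\Phi$ is a smooth diffeomorphism, and the derivatives of $\Phi$ and $\Phi^{-1}$ are bounded by a constant $C_0$. For $n\ge5$, define

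$$L=Q\circ\Phi,\qquad Q(p)=\tfrac12\big(p_1^2/n^2+p_2^2\big).$$

This is a basin, and $\nabla^2L(0)=\operatorname{diag}(1,n^{-2})$.

Take a controlled path $x$ from level $1/2$ to level $5$, and put $p=\Phi(x)$. Initially $|p_1|\le n$ and $|p_2|\le1$. The map $\Phi$ preserves the strip $|x_2|\le1$, and outside this strip $\dot x_2=-x_2$. So the path stays in the strip and ends with $|p_1|\ge3n$. We treat the case $p_1\ge3n$; the other is symmetric.

At least $n/2-2$ indices $j$ satisfy $n+1\le4j\le3n-1$. For each of them, $p_1$ crosses the interval $[4j-\frac14,4j+\frac14]$ upward.

Inside the disc $|p-c_j|<1/2$, the map $\Phi$ is a rotation by a right angle. There the control acts only on $p_2$, and $\dot p_1=-p_1/n^2<0$. The crossing must therefore contain a time at which $|p_2|\ge1/4$.

From that time until $p$ has moved a distance $1/8$, we have $|\nabla L|\ge1/(8C_0)$, and $x$ travels a length of at least $1/(8C_0)$. These time intervals are disjoint for different $j$. The cost of the path is thus at least

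$$\frac12\int|\dot x+\nabla L|^2dt=\frac12\int\big(|\dot x|^2+|\nabla L|^2\big)dt+\frac92\ge\int|\dot x|\,|\nabla L|\,dt\ge\frac{n/2-2}{64C_0^2}.$$

By Lemma 1(b), $V(\Sigma)\to\infty$ as $n\to\infty$. By (3), $V(\bar\Sigma)=24$ for every $n$. ∎
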